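# Federated Maximum Coverage and Facility Location: The Exact Trade-off between Communication Rounds and Bit Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum coverage and facility location are standard objectives in federated subset selection. On a ground set of $m$ elements, one round suffices if each sampled client uploads its whole input. Rafiey, Namani and Charalambides showed that polylogarithmically many rounds suffice with polylogarithmic messages. We show that, for every fixed number of rounds $T$, the bit complexity of a constant-factor approximation is $m^{1/T\pm o(1)}$ per client. Our algorithm works under any matroid constraint. Our lower bound holds for maximum coverage under a cardinality constraint, with any polynomial number of clients, arbitrary messages and unlimited computation. It remains tight for $T$ up to order $\log\log m/\log\log\log m$. For two rounds and solutions of size $m^{o(1)}$, the transition is all or nothing. Below $m^{1/2-o(1)}$ bits no constant ratio is possible. With $m^{1/2+o(1)}$ bits, a computationally unbounded server obtains ratio $1-\varepsilon$, beyond the usual $1-1/e$.

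## 1. Introduction

Many selection tasks ask for a few items that serve a large population well. A provider may want a short list of movies in which most users find one they like, or a few venues that reach most researchers. These are instances of facility location and maximum coverage. When preferences stay on users' devices, the server must learn enough from short messages, in few exchanges.

Rafiey, Namani and Charalambides (2025) study this problem for monotone submodular functions, with these two objectives as their applications. They show that sampling more clients compensates for shorter messages, and they reduce the number of rounds to $O(\log m\log r)$ at fixed accuracy. This leaves the relation between rounds and bits open. How many rounds do longer messages save? Can a large population of clients provide the same saving?

**Problem definition and setting.** Let $E$ be a ground set of size $m$. Each of $n$ clients holds ratings $w_{ie}\in[0,1]$. The server wants to solve

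$$\max_{S\in\mathcal I}F(S),\qquad F(S)=\frac1n\sum_{i=1}^n\max_{e\in S}w_{ie},\tag{1}$$

where $\mathcal M=(E,\mathcal I)$ is a known matroid of rank $r$ and $F(\emptyset)=0$. This is *facility location*. *Maximum coverage* is the case $w_{ie}\in\{0,1\}$.

**Bit complexity.** In each of $T$ rounds, the server sends messages to clients of its choice, and each replies with at most $d$ bits. The total number of replies is $K$. As in Rafiey et al. (2025), only uploads are charged.

**Client participation.** Our lower bound allows clients to keep state, participate repeatedly and share randomness. Our algorithms use uniformly sampled stateless clients and assume $n\ge K$. They read the multiset of replies from each group of clients, which is more than the sum seen by the server of Rafiey et al.

### 1.1. Our contributions

- We give a $T$-round algorithm with $\tilde O(m^{1/T})$ bits per client and ratio $1/4-O(\varepsilon)$ under any matroid. With $O(T/\varepsilon^2)$ rounds, the ratio is $1-1/e-O(\varepsilon)$ (Theorem 3.1).
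- We prove that the exponent $1/T$ is optimal for any polynomial number of clients (Theorem 4.1). This is our main result. For example, if $d=m^\gamma$, where $\gamma\in(0,1)$ and $1/\gamma$ is not an integer, then **exactly $\lceil1/\gamma\rceil$ rounds** are necessary and sufficient for a constant ratio.
- We show that two rounds and $m^{1/2+o(1)}$ bits give ratio $1-O(\varepsilon)$ under a cardinality constraint, when $r$ and $1/\mathrm{OPT}$ are $m^{o(1)}$ (Theorem 5.1). The hard instances lie in this regime. The optimal two-round ratio therefore jumps from $0$ to $1$ at exponent $1/2$.

| Result | Constraint | Approximation | Bits per client | Rounds |
|---|---|---|---|---|
| Rafiey et al. (2025) | matroid | $1-1/e-O(\varepsilon)$ | $\tilde O(1)$ | $O(\log m\log r)$ |
| Theorem 3.1(a) | matroid | $1/4-O(\varepsilon)$ | $\tilde O(m^{1/T})$ | $T$ |
| Theorem 3.1(b) | matroid | $1-1/e-O(\varepsilon)$ | $\tilde O(m^{1/T})$ | $O(T)$ |
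| Theorem 4.1 (lower bound) | cardinality | any constant | $\ge m^{(1-o(1))/T}$ | $T$ |
| Theorem 5.1 | cardinality, $r=m^{o(1)}$ | $1-O(\varepsilon)$ | $m^{1/2+o(1)}$ | $2$ |

Table 1: Results for fixed $\varepsilon$, constant OPT and polynomially many clients. The first row applies to all monotone submodular functions. The last row uses exponential server time.

### 1.2. Related work

Federated submodular maximization has been studied by Wang et al. (2023), Rafiey (2024), Rafiey et al. (2025) and Tran et al. (2026). Their clients report marginal values or gradient information. The adaptivity lower bound of Balkanski and Singer (2018) concerns value queries, so it does not restrict clients that send arbitrary messages.

The closest trade-off is due to Assadi and Khanna (2018). They distribute the *candidate sets* of a coverage instance among machines, and obtain communication $r\cdot m^{\Theta(1/T)}$ per machine. In their model, beating $1-1/e$ requires communication nearly linear in $m$ for small $r$ (McGregor & Vu, 2017). In our model the *points to be covered* are distributed, and the total communication may be any polynomial in $m$. Round lower bounds for auctions (Assadi, 2017; Dobzinski et al., 2022) use valuations with exponentially long descriptions, whereas a coverage client holds only $m$ bits.

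Our lower bound uses moment matching. This tool appears in approximate inclusion–exclusion (Linial & Nisan, 1990) and in one-round lower bounds for learning (Daniely & Feldman, 2019; Dagan & Feldman, 2020). Lemma A.4 is a level-$k$ inequality of the kind used by Gavinsky et al. (2007). The new ingredient is a chain of small client populations, each of which conceals the next.

Algorithm 1 combines sample-and-prune (Kumar et al., 2015), a variant of the streaming rule of Chakrabarti and Kale (2015), and amplification (Badanidiyuru & Vondrák, 2014). See Hajiaghayi et al. (2026) for optimal streaming ratios. Treating high-degree clients separately follows coverage sketching (Bateni et al., 2018).

Algorithm 2 combines Buchstab's sieve identity (Halberstam & Richert, 1974), the sampling argument of Clarkson (1995), and conditioning on random coordinates (Raghavendra & Tan, 2012). We implement the conditioning by boosting, as in Trevisan et al. (2009).

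## 2. Preliminaries

Let $\mathrm{OPT}$ be the value of (1). Our algorithms receive a bound $\Lambda\ge1/\mathrm{OPT}$ and an accuracy $\varepsilon\in(0,1/4]$. The notation $\tilde O$ hides polynomials in $1/\varepsilon$ and $\log(m\Lambda)$. We use $0^0=1$.

**Random sets.** Client $i$ draws a uniform $\theta\in[0,1]$ and forms $N=\{e:w_{ie}>\theta\}$. For a uniformly random client,

$$F(S)=\Pr[N\cap S\ne\emptyset].$$

Write $N_U=\mathbf 1[U\subseteq N]$, $N_e=N_{\{e\}}$ and $Y_A=\mathbf 1[N\cap A=\emptyset]$.

**Cohorts.** A *cohort* is a uniformly random set of clients. Cohorts within a round are disjoint, and different rounds sample independently.

Suppose each client independently produces a value in $[-1,1]$. The average over a cohort of size $k$ is within $\xi$ of its expectation, except with probability $4e^{-k\xi^2/8}$. This follows from Hoeffding's (1963) inequalities, applied first to the whole population and then to the sample. Hence cohorts of size $O(\xi^{-2}\log(M/\varepsilon))$ make $M$ prescribed averages $\xi$-accurate with probability $1-\varepsilon$.

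**Matroids.** We assume there are no loops. The span of $A$ consists of the elements whose addition does not increase its rank. A *flat* is a set equal to its span. There are at most $m^q$ flats of rank $q$. The matroid polytope is

$$P(\mathcal M)=\{x\ge0:\ x(W)\le\operatorname{rank}(W)\text{ for every flat }W\}.$$

Given $x\in P(\mathcal M)$, randomized pipage rounding (Călinescu et al., 2011) returns $S\in\mathcal I$, without evaluating $F$, such that

$$\mathbb E F(S)\ge\mathbb E\Big[1-\prod_{e\in N}(1-x_e)\Big].$$

## 3. $T$ communication rounds with $\tilde O(m^{1/T})$ bits

Suppose clients report $N$ on a common sample $R$ and on an element $e$. The server can then estimate the marginal contribution of $e$ to any small subset of $R$. It can therefore make many greedy steps in one round and discard most remaining candidates. Clients whose reports would be too long stay silent, and a small random part of the solution covers them.

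The algorithm takes a number of phases $J$ and a slack $\alpha\in(1,2]$. Put

$$\eta=1/J,\quad \Delta=m^{1/T},\quad \rho_t=\Delta^t/m,\quad \tau=\varepsilon/(r\Lambda),$$

$$\ell=1+\lfloor\log_\alpha(1/\tau)\rfloor,\quad b=2\ell+8\ln(2mJT/\varepsilon),\quad B=bJT\varepsilon^{-1}\ln(1/\varepsilon).$$

**Algorithm 1.** Maintain a public function $y:2^E\to[0,1]$, initially $1$. Each phase $j=1,\dots,J$ starts with $A=\emptyset$ and $X_1=E$. For $t=1,\dots,T$, do the following.

1. Call a set $N$ *crowded* if $\rho_{t-1}|N\cap X_t|>B$. Set $y(N)=0$ for all such sets.
2. Form $R_t$ by sampling each element of $X_t$ independently with probability $\rho_t$. Split $X_t$ into at most $\lceil m/\Delta\rceil$ batches of size at most $\lceil\Delta\rceil$, and assign a cohort to each.
3. A client assigned to batch $G$ sends $N\cap(R_t\cup G)$ with probability $y(N)(1-\eta)^{|N\cap A|}$. Otherwise it sends $\emptyset$.
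4. Scan $X_t$ in a fixed order. At element $e$, estimate
$$g(e)=\mathbb E\big[y(N)(1-\eta)^{|N\cap A|}N_e\big]$$
by averaging $\mathbf 1[e\in M](1-\eta)^{|M\cap A'|}$ over the messages $M$ of its cohort. Here $A'$ is the part of $A$ added in this round. Let $w(e)$ be this estimate minus $\varepsilon\tau$. Call $e$ *useful* if
$$w(e)\ge\tau\quad\text{and}\quad e\notin\operatorname{span}\{a\in A:w(a)>w(e)/\alpha\}.$$
A useful element joins $A$ if it lies in $R_t$, and joins $X_{t+1}$ otherwise. All other elements are discarded.

At the end of the phase, let $S_j$ be a maximum-weight independent subset of $A$, and multiply $y(N)$ by $(1-\eta)^{|N\cap S_j|}$. After all phases, write $X_{j,t}$ for the set $X_t$ of phase $j$, and round

$$x=\frac{1-\varepsilon}{J}\sum_j\mathbf 1_{S_j}+\frac{\varepsilon}{bJT}\sum_{j,t}\rho_{t-1}\mathbf 1_{X_{j,t}}.$$

A client whose message exceeds the bit budget sends a failure symbol instead. If this happens, or if $x\notin P(\mathcal M)$, output $\emptyset$.

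**Theorem 3.1.** *Let $1\le T\le\log_2m$. With $d=\tilde O(m^{1/T})$ and $K=\tilde O(m^{1-1/T}r^3\Lambda^2)$, Algorithm 1 runs in polynomial time and returns $S\in\mathcal I$ with the following guarantees.*

*(a) For $J=1$ and $\alpha=2$, it uses $T$ rounds and $\mathbb EF(S)\ge(1/4-O(\varepsilon))\mathrm{OPT}$.*

*(b) For $J=\lceil\varepsilon^{-2}\rceil$ and $\alpha=1+\varepsilon$, it uses $JT$ rounds and $\mathbb EF(S)\ge(1-1/e-O(\varepsilon))\mathrm{OPT}$.*

## 4. More clients cannot replace longer messages

Our hard instance has a hidden optimal set $O$ among the leaves of a tree. Almost every client holds a random element of $O$, together with noise. On their own, these clients would reveal $O$ through element frequencies.

We add a small population, a *mask*, that cancels this signal in all statistics involving few hidden nodes of the level above. The mask has a signal of its own, which a second mask cancels, and so on up the tree. Short messages can then uncover only one level per round.

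**Parameters.** For integers $k,K,D\ge2$ and $\varepsilon\le1/4$, put

$$Q=\lceil10kT\varepsilon^{-1}\log_2K\rceil,\qquad s_{T+1}=Q,\qquad s_t=s_{t+1}^{7k},$$

$$\Delta=\lceil s_1^5DK^{2/k}\rceil,\qquad \beta=\frac{\varepsilon}{2^{k+1}T},\qquad \delta=\frac{\varepsilon}{4KT^2}.$$

**The tree.** For $1\le t\le T$, a node at depth $t-1$ has children labelled by $[s_t]\times[\Delta]$. A node at depth $T$ has $Q$ children, which are leaves. The leaves form the ground set.

Under a reference distribution $\mu$, each node $u$ at depth $t\ge1$ has an independent bit $\omega_u$ of mean $1/s_t$. A configuration $\omega$ describes the client whose set $N$ contains the leaves with all bits on their path equal to $1$. Define

$$\chi_u=s_t\omega_u-1,\qquad \chi_I=\prod_{u\in I}\chi_u,\qquad \pi_v=\prod_{u}(1+\chi_u),$$

where the last product is over the non-root nodes on the path to $v$, including $v$. Thus $\pi_v$ is the density that forces this path to be all ones.

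**The secrets.** Draw independent uniform $\sigma_t\in[\Delta]^{s_t}$ for $t\le T$, and $\sigma_{T+1}\in[Q]$. The *special children* $\operatorname{sp}(v)$ of a node at depth $t-1<T$ are those labelled $(i,\sigma_t(i))$. A node at depth $T$ has the single special child $\sigma_{T+1}$.

Let $O_0$ consist of the root, and let $O_t$ consist of the special children of nodes in $O_{t-1}$. Put $O=O_{T+1}$ and $r=|O|=s_1\cdots s_T$.

**The masks.** For $1\le a\le k$, let $c_a=(-1)^{a-1}\binom ka$ and $p_a=a/k$. Define

$$b_j=\beta\sum_a|c_a|p_a^j,\qquad M_t=1+(T+1-t)b_0.$$

For $v\in O_T$, let $g_v=\chi_u$, where $u$ is its special child. For $v\in O_{t-1}$ with $t\le T$, let

$$g_v=M_{t+1}\Big(\sum_{u\in\operatorname{sp}(v)}\omega_u-1\Big)+\sum_{\substack{I\subseteq\operatorname{sp}(v)\\1\le|I|<k}}b_{|I|}\chi_I,$$

$$G_{v,a}=\prod_{u\in\operatorname{sp}(v)}(1+p_a\chi_u),\qquad \Gamma_{v,a}=\frac{\sum_{u\in\operatorname{sp}(v)}\omega_ug_u}{1+p_a(s_t-1)}.$$

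Let $\bar\Gamma_{v,a}$ be $\Gamma_{v,a}$ clipped to $[-\beta,\beta]$. The $t$-th mask is the nonnegative function

$$H_t=\operatorname*{avg}_{v\in O_{t-1}}\ \pi_v\sum_aG_{v,a}\big(\beta|c_a|-c_a\bar\Gamma_{v,a}\big).$$

Clients are drawn independently from the distribution $\mathcal D_\sigma$ whose density with respect to $\mu$ is proportional to

$$H=\operatorname*{avg}_{o\in O}\pi_o+\sum_{t=1}^TH_t.$$

**Theorem 4.1.** *Fix $C\ge1$ and $\gamma>0$, and let $m$ be sufficiently large. Suppose that*

$$1\le T\le\frac{\ln\ln m}{4\ln\ln\ln m},\qquad 1\le d\le m^{(1-\gamma)/T},\qquad n\ge m.$$

*There is $r=m^{o(1)}$ with the following property. For every randomized $T$-round protocol with $d$-bit replies that contacts at most $m^C$ clients, some maximum coverage instance with constraint $|S|\le r$ has*

$$\mathrm{OPT}\ge1-\frac2{\ln m}\qquad\text{and}\qquad\mathbb EF(S)\le\frac7{\ln m}.$$

## 5. Beyond $1-1/e$ in two communication rounds

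To approach the optimum, the server must compare about $m^r$ sets using polynomially many clients. Truncated inclusion–exclusion would do this, except that correlated elements can make its remainder large. We show that, after conditioning on about $\sqrt m$ random coordinates, a given small set is correlated with only about $\sqrt m$ other elements. The second round observes these directly.

Put $L=\varepsilon^{-2}$, and let $h$ be the least odd integer with $h\ge6L$. If $r\le h$, one cohort per feasible set solves the problem. Otherwise put

$$\ell=\lfloor\varepsilon r\rfloor,\qquad \eta=\frac{\varepsilon}{hr^h\Lambda},\qquad D=\Big\lceil\eta^{-1}\sqrt{mr^h/\varepsilon}\Big\rceil.$$

The server maintains $[0,1]$-valued functions of $N$, called *predictors*. They are $p_e$ for $N_e$, and $q_U$ for $N_U$ with $|U|<h$. All start at $0$, except that $q_\emptyset=1$ throughout. A *test* is a function

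$$\psi=Y_{S_0}\cdot\mathbf 1\Big[\sum_{e\in A}p_e\le L\Big]\prod_{e\in A'}p_e,\qquad A,A'\subseteq E,$$

formed from the current predictors and the set $S_0$ below. To *update a predictor by $f$* is to add $\eta f$ to it and clip to $[0,1]$.

**Algorithm 2.**

1. *First round.* Draw $2D$ independent uniform elements. The first $D$ form $R_0$, and the others are $e_1,\dots,e_D$. Put $R_t=R_0\cup\{e_1,\dots,e_t\}$. For every $U$ with $|U|\le h$, a cohort reports $N$ on $R_D\cup U$.
2. Run $\ell$ greedy steps on $R_0$ to obtain $S_0$. Estimate the marginals of $e$ from cohort $\{e\}$, break ties by a fixed order, and allow repeated choices. Let $B_\emptyset$ contain each $e\notin R_0$ that greedy would choose on $R_0\cup\{e\}$.
3. For $t=0,\dots,D-1$:
   - (a) While some estimate of $\mathbb E[\pm\psi q_U(N_e-p_e)]$ exceeds $2\eta$, update $p_e$ by $\pm\psi q_U$, with the same sign. Use cohort $\{e\}$.
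   - (b) For $1\le|U|<h$, let $B_U^t$ contain each $e$ for which some estimate of $\mathbb E[\psi(N_e-p_e)(N_U-q_U)]$ exceeds $2\eta$. Use cohort $U\cup\{e\}$.
   - (c) For each $U$ with $e=e_{t+1}\in B_U^t$, update $q_U$ by $\psi(N_e-p_e)$ for a witnessing test $\psi$.
4. Choose $t$ uniformly. Keep the predictors and the sets $B_U=B_U^t$ from step 3(b) at that time. Replace every $B_U$ of size greater than $D$, including $B_\emptyset$, by $\emptyset$. Put $X_U=B_\emptyset\cup B_U$.
5. *Second round.* Fix an order on $E$, and let $U_i$ be the $i$ largest elements of $U$. For every $U$ with $|U|<h$, a cohort reports $N$ on $R_t\cup U\cup\bigcup_{i=0}^{|U|}X_{U_i}$.
6. Output $S_0\cup S$, where $S$ maximizes the estimate of (2) among sets of size at most $r-\ell$.

To define the score, call $U=\{u_1>\dots>u_j\}\subseteq S$ *free* if $u_i\notin X_{U_{i-1}}$ for all $i$. Let $S_{<U}$ be the elements of $S$ below $\min U$, with $S_{<\emptyset}=S$. Put

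$$\Phi_{S,U}=N_U\prod_{i=0}^{|U|}Y_{S_{<U_i}\cap X_{U_i}},\qquad \Sigma_S=\sum_{U\text{ free},\ |U|<h}(-1)^{|U|}\Phi_{S,U},$$

$$\psi_S=Y_{S_0}\mathbf 1\Big[\sum_{e\in S\setminus X_\emptyset}p_e\le L\Big],\qquad \operatorname{score}(S)=\mathbb E\big[1-Y_{S_0}+\psi_S(1-\Sigma_S)\big].\tag{2}$$

The predictors kept at time $t$ depend only on $N\cap R_t$. Hence the second-round cohort of $U$ can be used to estimate $\mathbb E[\psi_S\Phi_{S,U}]$ for every $S$.

**Theorem 5.1.** *Under a cardinality constraint, Algorithm 2 achieves expected value $(1-O(\varepsilon))\mathrm{OPT}$ in two rounds, with*

$$d=\sqrt m\,(r\Lambda/\varepsilon)^{O(1/\varepsilon^2)}\qquad\text{and}\qquad K=(m\Lambda/\varepsilon)^{O(1/\varepsilon^2)}.$$

The server uses exponential time. Beating $1-1/e$ is NP-hard even with all the data in one place (Feige, 1998), so this theorem concerns communication only.

## 6. Conclusion and discussion

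For federated maximum coverage and facility location, additional clients can replace bits only if additional rounds are available. With polynomially many clients and a fixed number of rounds $T$, the required message length is $m^{1/T\pm o(1)}$.

**Range of the results.** The hard instance grows doubly exponentially with $T$, and we do not claim that $m^{1/T}$ is optimal beyond the range of Theorem 4.1. For $T\ge3$, we also do not determine the best constant ratio above the threshold.

## A. Missing proofs

### A.1. Missing proofs from Section 3

**Lemma A.1.** *With $d$ and $K$ as in Theorem 3.1, the following hold throughout Algorithm 1 with probability $1-O(\varepsilon)$:*

1. *$g(e)-2\varepsilon\tau\le w(e)\le g(e)$ whenever $e$ is scanned;*
2. *$\rho_{t-1}\mathbf 1_{X_t}/b\in P(\mathcal M)$;*
3. *no message exceeds the budget.*

*Proof.* We analyze the algorithm without the budget, and bound the message lengths last.

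The elements of $A$ with weights in one interval $[\tau\alpha^i,\tau\alpha^{i+1})$ form an independent set, since each is outside the span of the earlier ones. There are $\ell$ such intervals. Hence $|A\cap W|\le\ell\operatorname{rank}(W)$ for every flat $W$.

For (1), the average used for a pair $(e,A')$ depends only on the clients' sets and their coins in step 3. It is therefore defined whether or not $A'\subseteq R_t$. There are at most $(m+1)^{\ell r+1}$ relevant pairs. Cohorts of size $\tilde O(r/\tau^2)$ make all these averages $\varepsilon\tau$-accurate, which also gives the stated $K$.

For (2), the case $t=1$ holds because $\rho_0=1/m$. To bound $X_{t+1}$, fix the clients' sets and coins in round $t$. Reveal whether $e\in R_t$ only when $e$ is found useful. Usefulness depends only on the earlier revelations, so each revelation is an independent coin of bias $\rho_t$.

In a flat $W$ of rank $q\ge1$, at most $\ell q\le bq/2$ of these coins succeed. By the Chernoff bound,

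$$\Pr\big[|X_{t+1}\cap W|>bq/\rho_t\big]\le e^{-bq/8}\le\Big(\frac{\varepsilon}{2mJT}\Big)^q.$$

A union bound over flats and rounds gives failure probability at most $\varepsilon$.

For (3), a set $N$ that is not crowded has $\mathbb E|N\cap R_t|\le B\Delta$. With probability $1-\varepsilon$, all reported intersections with $R_t$ have size at most $6B\Delta+\log_2(K/\varepsilon)$. Each message then has $\tilde O(\Delta)$ bits. □

**Lemma A.2.** *Assume the events of Lemma A.1. Let $V$ and $V'$ be the values of $\mathbb E[1-y(N)]$ before and after a phase. Then*

$$(1-2\varepsilon)\mathrm{OPT}-V'\le\kappa\,(V'-V),\qquad \kappa=(1+2\varepsilon)\Big(\frac1{\alpha-1}+\alpha J\Big).$$

*Proof.* Since $\rho_T=1$, every element is eventually accepted or discarded. Let $g(e)$ and $w(e)$ denote its values at that moment. Let $S$ be the set chosen in this phase, let $O$ be optimal, and put $A_\theta=\{a\in A:w(a)>\theta\}$. Then

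$$w(S)=\int_0^\infty\operatorname{rank}(A_\theta)\,d\theta.$$

Accepting $e$ increases the integrand by one on $[w(e)/\alpha,w(e))$. Thus $w(S)\ge(1-1/\alpha)w(A)$, that is, $w(A\setminus S)\le w(S)/(\alpha-1)$.

Let $O'=\{o\in O:w(o)\ge\tau\}$. Every $o\in O'$ with $w(o)>\alpha\theta$ is spanned by $A_\theta$, so there are at most $\operatorname{rank}(A_\theta)$ such elements. Integrating gives $w(O')\le\alpha w(S)$. We have $g\le(1+2\varepsilon)w$ on $A\cup O'$, and $g\le2\tau$ on $O\setminus O'$. Therefore

$$\eta\,g(A\setminus S)+g(O)\le\kappa\eta\,w(S)+2\varepsilon\,\mathrm{OPT}.\tag{3}$$

Let $y'$ be the function $y$ after the phase, and put $y''=y'\cdot(1-\eta)^{|N\cap(A\setminus S)|}$. Telescoping over $A\setminus S$ in order of acceptance gives $\mathbb E[y'-y'']\le\eta g(A\setminus S)$. Also $\mathbb E[y''N_o]\le g(o)$ for each $o\in O$. Hence

$$\mathrm{OPT}\le\mathbb E[1-y'']+\sum_{o\in O}\mathbb E[y''N_o]\le V'+\eta g(A\setminus S)+g(O).$$

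Finally, telescoping over $S$, starting from the function $y$ at the beginning of the phase, gives $V'-V\ge\eta g(S)\ge\eta w(S)$. Combining these bounds with (3) proves the lemma. □

*Proof of Theorem 3.1.* Assume the events of Lemma A.1. By Lemma A.2, the final value $V=\mathbb E[1-y(N)]$ satisfies

$$V\ge\Big(1-\Big(\frac{\kappa}{1+\kappa}\Big)^J\Big)(1-2\varepsilon)\mathrm{OPT}.$$

In case (a), $\kappa=3+6\varepsilon$. In case (b), $1+\kappa=(1+O(\varepsilon))J$. So $V$ meets the claimed bounds.

Lemma A.1(2) gives $x\in P(\mathcal M)$. It remains to show that, for every $N$,

$$1-\prod_{e\in N}(1-x_e)\ge(1-\varepsilon)(1-y(N)).$$

If $N$ was ever crowded, then $x(N)\ge\ln(1/\varepsilon)$ and the left side is at least $1-\varepsilon$. Otherwise put $z=\eta\sum_j\mathbf 1_{S_j}$. Bernoulli's inequality gives $\prod_{e\in N}(1-z_e)\le y(N)$. Since $x\ge(1-\varepsilon)z$, the claim follows from the concavity of $\lambda\mapsto1-\prod_{e\in N}(1-\lambda z_e)$ on $[0,1]$. □

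### A.2. Missing proofs from Section 4

All $L^p$ norms are taken with respect to $\mu$. We begin with three facts about the construction.

- We have $0\le b_j\le b_0\le\varepsilon/(2T)$ and $M_t\le2$.
- For $v\in O_{t-1}$, the function $g_v$ has mean zero and depends only on the bits of $\operatorname{sp}(v)$. It satisfies $|g_v|\le2s_t+\sum_{j=1}^{k-1}s_t^{2j}\le s_t^{2k}$.
- Each $\pi_vG_{v,a}$ is a probability density, so $\mathbb E_\mu H_t\le2b_0$. Hence $Z=\mathbb E_\mu H$ lies in $[1,1+\varepsilon]$. By symmetry, $Z$ does not depend on $\sigma$.

For $1\le t\le T+1$, define

$$W_t=\operatorname*{avg}_{v\in O_{t-1}}\pi_v(M_t+g_v).$$

Then $W_{T+1}=\operatorname{avg}_{o\in O}\pi_o$, and $W_t$ depends only on $\sigma_{\le t}$. Put $\gamma_j=\sum_ac_ap_a^j$. The $k$-th finite difference vanishes on polynomials of degree below $k$. Thus $\gamma_0=1$ and $\gamma_j=0$ for $1\le j<k$. Also $|\gamma_j|\le2^k$ for all $j$.

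**Lemma A.3 (Cancellation).** *For $t\le T$, we have $W_{t+1}+H_t=W_t+R_t+E_t$, where $\|E_t\|_1\le\delta$ and*

$$R_t=\operatorname*{avg}_{v\in O_{t-1}}\ \sum_{\substack{I\subseteq\operatorname{sp}(v)\\|I|\ge k}}\chi_I\,\pi_v\Big(b_{|I|}-\gamma_{|I|}\sum_{u\in\operatorname{sp}(v)\setminus I}\omega_ug_u\Big).$$

*Proof.* Let $\tilde H_t$ be $H_t$ without clipping, and put $E_t=H_t-\tilde H_t$. In the sums below, $u$ and $u'$ range over $\operatorname{sp}(v)$, and $I$ over its subsets. Since $(1+p_a\chi_u)\omega_u=(1+p_a(s_t-1))\omega_u$,

$$G_{v,a}\Gamma_{v,a}=\sum_u\omega_ug_u\prod_{u'\ne u}(1+p_a\chi_{u'}).$$

Expanding the products gives

$$\tilde H_t=\operatorname*{avg}_v\ \pi_v\sum_I\chi_I\Big(b_{|I|}-\gamma_{|I|}\sum_{u\notin I}\omega_ug_u\Big).$$

Since $\pi_u=s_t\omega_u\pi_v$, we also have

$$W_{t+1}=\operatorname*{avg}_v\ \pi_v\sum_u\omega_u(M_{t+1}+g_u).$$

Add these two identities. The term $I=\emptyset$ cancels $\sum_u\omega_ug_u$. What remains of $W_{t+1}$ and of the terms with $|I|<k$ is $W_t$, by the definitions of $M_t$ and $g_v$. The terms with $|I|\ge k$ form $R_t$.

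To bound $E_t$, put $z=s_{t+1}^k$. Then $s_t=z^7$ and $|g_u|\le z^2$. Moreover, $5k/\beta\le2^kQ\le Q^k\le z$.

The density $\pi_vG_{v,a}$ defines a product distribution that leaves the bits of the grandchildren of $v$ unchanged. Under it, the $s_t$ variables $\omega_ug_u$ are independent and have mean zero. The denominator of $\Gamma_{v,a}$ is at least $s_t/k$. Hence $|\Gamma_{v,a}|\le kz^2$, and Hoeffding's inequality gives

$$\Pr[|\Gamma_{v,a}|>\beta]\le2\exp\Big(-\frac{\beta^2z^3}{2k^2}\Big)\le2e^{-z}.$$

Therefore $\|E_t\|_1\le2^{k+1}kz^2e^{-z}\le z^3e^{-z}\le e^{-Q}\le\delta$. □

A *short message* is a function $\phi$ of $\omega$ that takes at most $2^D$ values. It defines the seminorm

$$\|f\|_\phi=\sum_y\big|\mathbb E_\mu[f\cdot\mathbf 1[\phi=y]]\big|\le\|f\|_1.$$

**Lemma A.4 (Short messages miss high degrees).** *Fix a short message $\phi$ and all secrets except $\sigma_t$, where $t\le T$. Then $\mathbb E_{\sigma_t}\|R_t\|_\phi\le\delta$.*

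*Proof.* Write $s=s_t$. Fix $v\in O_{t-1}$, a set $I_0\subseteq[s]$ of size $j\ge k$, and the values of $\sigma_t$ outside $I_0$. The corresponding term of $R_t$ is $f\chi^x$, where $x=\sigma_t|_{I_0}$ is uniform and $\chi^x=\prod_{i\in I_0}\chi_{(i,x_i)}$.

The function $f$ depends neither on $x$ nor on the bits of the children of $v$ labelled by $I_0\times[\Delta]$. Since $\mathbb E_\mu[\pi_v\sum_{u\in\operatorname{sp}(v)}\omega_u]=1$, we have $\|f\|_1\le1+2^ks_{t+1}^{2k}$. We may assume $f\ne0$.

Let $\zeta_{y,x}\in\{\pm1\}$ be the sign of $\mathbb E_\mu[f\chi^x\mathbf 1[\phi=y]]$, and put $P_y=\Delta^{-j}\sum_x\zeta_{y,x}\chi^x$. Under $\mu$, the family $(P_y)_y$ is independent of $f$. Thus

$$\mathbb E_x\|f\chi^x\|_\phi=\mathbb E_\mu[fP_\phi]\le\|f\|_1\,\mathbb E_\mu\max_y|P_y|\le2\|f\|_1\max_y\|P_y\|_D.\tag{4}$$

The last step bounds the maximum by the $D$-th root of the sum of at most $2^D$ $D$-th powers, and applies Jensen's inequality.

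The variables $\chi_u$ at depth $t$ are independent, have mean zero, and range over an interval of length $s$. Symmetrization and Khintchine's inequality give $\|\sum_ua_u\chi_u\|_D\le s\sqrt D\,\|a\|_2$. If the functions $A_u$ are jointly independent of these $\chi_u$, then conditioning and the triangle inequality in $L^{D/2}$ give

$$\Big\|\sum_u\chi_uA_u\Big\|_D\le s\sqrt D\Big(\sum_u\|A_u\|_D^2\Big)^{1/2}.$$

Apply this once for each $i\in I_0$. Since $P_y$ has $\Delta^j$ coefficients of magnitude $\Delta^{-j}$, we obtain $\|P_y\|_D\le(s^2D/\Delta)^{j/2}$.

There are at most $s^j$ choices of $I_0$, and $s^4D/\Delta\le1/(s_1K^{2/k})\le1/4$. Summing (4) gives

$$\mathbb E_{\sigma_t}\|R_t\|_\phi\le2(1+2^ks_2^{2k})\sum_{j\ge k}\Big(\frac{s^4D}{\Delta}\Big)^{j/2}\le\frac{s_2^{3k}}{s_1K}\le\frac1{Q^8K}\le\delta.\qquad\square$$

Let $\mathcal D_{\sigma,t}$ be the average of $\mathcal D_\sigma$ over $\sigma_{>t}$.

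**Lemma A.5 (One level per round).** *Let $t\le T$, and let $\phi$ be a short message chosen as a function of $\sigma_{<t}$. The expected total variation distance between its laws under $\mathcal D_\sigma$ and $\mathcal D_{\sigma,t}$ is at most $2T\delta$.*

*Proof.* Telescoping Lemma A.3 gives

$$H=\Big(W_t+\sum_{j<t}H_j\Big)+U,\qquad U=\sum_{j=t}^T(R_j+E_j).$$

The expression in parentheses depends only on $\sigma_{\le t}$. The distance therefore equals $\|U-\mathbb E[U\mid\sigma_{\le t}]\|_\phi/(2Z)$. By convexity, its expectation is at most $\mathbb E\|U\|_\phi$. Since $\phi$ does not depend on any $\sigma_j$ with $j\ge t$, Lemmas A.3 and A.4 bound this by $2T\delta$. □

**Lemma A.6 (Simulation).** *Consider a deterministic $T$-round protocol that contacts at most $K$ clients, with $T(d+1)\le D$. Draw the clients independently from $\mathcal D_\sigma$. The joint law of $\sigma$ and the output is within total variation distance $\varepsilon$ of a law in which the output depends only on $\sigma_{\le T}$ and independent randomness.*

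*Proof.* Given $\sigma$, the inputs are independent and identically distributed. We may therefore number the clients $1,\dots,K$ in order of first contact, with the server telling each its original identity. A client that is not contacted in a round sends the empty reply.

Conditioned on $\sigma$ and a transcript, the inputs remain independent. Each is conditioned only on agreeing with its own replies. So the transcript can be generated by letting each client, in each round, redraw its input from $\mathcal D_\sigma$ conditioned on its earlier replies.

Define the *ideal execution* by using $\mathcal D_{\sigma,t}$ instead in round $t$. If the conditioning event has probability zero, condition $\mu$ on it. Give each client an independent seed for these draws. The first $t$ ideal rounds depend only on $\sigma_{\le t}$ and the seeds.

Suppose a client with history $h$ gives reply $y$ in the ideal execution. Let $p(y\mid h)$ and $q(y\mid h)$ be the real and ideal probabilities of this reply, with $p(\cdot\mid h)$ arbitrary if $h$ is impossible under $\mathcal D_\sigma$. *Flag* the reply independently with probability $1-\min\{1,p(y\mid h)/q(y\mid h)\}$. Flags do not affect the execution.

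The probability of producing a given transcript with no flag is at most its real probability. The total variation distance is therefore at most the probability of some flag.

Fix a client $i$, a round $t$, and the seeds of all other clients. The messages that $i$ receives through round $t$ are determined by $\sigma_{<t}$ and its own earlier replies. Let $\phi(\omega)$ be the first $t$ replies of client $i$ in this environment if it holds the fixed input $\omega$. This is a short message depending only on $\sigma_{<t}$. Let $P$ and $P'$ be its laws under $\mathcal D_\sigma$ and $\mathcal D_{\sigma,t}$.

Client $i$ reaches a history $h$ of $t-1$ replies with none of them flagged with probability at most $P(h)$. Hence its first flag occurs in round $t$ with probability at most

$$\sum_hP(h)\operatorname{TV}\big(p(\cdot\mid h),q(\cdot\mid h)\big)\le2\operatorname{TV}(P,P').$$

This inequality follows by comparing both $P$ and $P'$ with the law $P(h)q(y\mid h)$. By Lemma A.5, the right side has expectation at most $4T\delta$. Summing over $i$ and $t$ gives $4KT^2\delta=\varepsilon$. □

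*Proof of Theorem 4.1.* Take $\varepsilon=1/\ln m$, $k=\lceil(\ln\ln m)^2\rceil$, $K=\lceil m^C\rceil$ and $D=T(d+1)$. The bound on $T$ gives

$$\ln s_1=(7k)^T\ln Q\le(\ln m)^{1/2+o(1)}\qquad\text{and}\qquad T/k=o(1).$$

Thus $r\le s_1^2=m^{o(1)}$. The number of leaves is at most

$$s_1^2\Delta^T\le(s_1^8DK^{2/k})^T\le m^{1-\gamma+o(1)}\le m.$$

Pad the ground set with elements that no client holds.

Let $F_\sigma(S)=\Pr_{\mathcal D_\sigma}[N\cap S\ne\emptyset]$. With probability $1/Z\ge1-\varepsilon$, a client is *planted*: it picks a uniform $o\in O$ and is drawn with density $\pi_o$. Hence $F_\sigma(O)\ge1-\varepsilon$.

Fix $\sigma_{\le T}$ and a leaf $e$, and average over $\sigma_{T+1}$. Consider a planted client. For $0\le t\le T$, the last common ancestor of $e$ and $o$ has depth $t$ with probability at most $1/(s_1\cdots s_t)$. In that case, $e\in N$ with probability $1/(s_{t+1}\cdots s_{T+1})$. Also, $e=o$ with probability at most $1/(rQ)$. So a planted client holds $e$ with probability at most $(T+2)/(rQ)$.

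Every fixed $S$ with $|S|\le r$ therefore satisfies

$$\mathbb E_{\sigma_{T+1}}F_\sigma(S)\le\varepsilon+(T+2)/Q\le2\varepsilon.$$

Apply Lemma A.6 to each fixing of the protocol's coins. Its output then satisfies $\mathbb EF_\sigma(S)\le3\varepsilon$.

Since $n\ge m$ and $r=m^{o(1)}$, Hoeffding's inequality shows that $|F-F_\sigma|\le\varepsilon$ on all feasible sets with probability at least $1-2(m+1)^re^{-2n\varepsilon^2}\ge1/2$. On this event, $\mathrm{OPT}\ge1-2\varepsilon$. Conditioned on it, $\mathbb EF(S)\le6\varepsilon+\varepsilon$. Some instance in the event satisfies both bounds. □

### A.3. Missing proofs from Section 5

**Lemma A.7 (Sieve).** *For all $S$ and $N$,*

$$0\le\Sigma_S-Y_S\le\sum_{U\text{ free},\ |U|=h}N_U.$$

*In particular, $\operatorname{score}(S)\le F(S_0\cup S)$.*

*Proof.* For every $U$ with $|U|<h$,

$$Y_{S_{<U}}=Y_{S_{<U}\cap X_U}\Big(1-\sum_{u\in S_{<U}\setminus X_U}N_uY_{S_{<\{u\}}}\Big).$$

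Indeed, both sides vanish if $N$ meets $S_{<U}\cap X_U$. Otherwise the sum detects the smallest element of $N\cap S_{<U}$, if there is one.

Start from $U=\emptyset$ and expand to depth $h$. The result is $\Sigma_S$ plus $(-1)^h$ times a sum with one term in $[0,N_U]$ for each free $U$ of size $h$. Since $h$ is odd, this proves the first claim. The second follows from $\psi_S(1-\Sigma_S)\le Y_{S_0}(1-Y_S)$. □

**Lemma A.8.** *Fix a set $O$ of size at most $r$. With $K$ as in Theorem 5.1, the following hold with probability $1-O(\varepsilon)$. All estimates are $\eta$-accurate, and step 4 replaces no $B_U$ with $U\subseteq O$.*

*Proof.* Consider all functions that could be estimated in the first round while each predictor has had at most $\eta^{-2}$ updates. Each update is described by $O(m)$ bits, as is the choice of $S_0$ and of the estimated function. So there are at most $\exp((m\Lambda/\varepsilon)^{O(h)})$ such functions, including all marginals $N_eY_A$.

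Cohorts of size $(m\Lambda/\varepsilon)^{O(h)}$ make all these averages $\eta$-accurate with probability $1-\varepsilon$. This event concerns only the clients' sets, and is independent of the sampled elements. Fix client sets for which it holds.

When a predictor $p$ of an indicator $I$ is updated by $f$, we have $|f|\le1$ and $\mathbb E[f(I-p)]>\eta$. The update decreases $\mathbb E(I-p)^2$ by more than $2\eta^2-\eta^2=\eta^2$, and clipping can only decrease it further. By induction, no predictor is updated more than $\eta^{-2}$ times, and all first-round estimates are accurate.

The element $e_{t+1}$ is uniform and independent of $B_U^t$. Whenever it lies in this set, $q_U$ is updated. Hence $\sum_t\mathbb E|B_U^t|/m\le\eta^{-2}$. For a uniform $t$, this gives $\mathbb E|B_U|\le m/(D\eta^2)$ before any replacement.

For $B_\emptyset$, add one more uniform draw to the $D$ draws forming $R_0$. At most $\ell$ of these $D+1$ draws both occur only once and are chosen by greedy. By symmetry, $\mathbb E|B_\emptyset|\le m\ell/(D+1)\le m/(D\eta^2)$.

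There are at most $r^h$ sets $U\subseteq O$ with $|U|<h$. By Markov's inequality, one of them has $|B_U|>D$ with probability at most $r^hm/(D^2\eta^2)\le\varepsilon$. Finally, each second-round cohort estimates at most $2^{m+1}$ functions, so the same cohort size suffices. □

*Proof of Theorem 5.1.* Each reply lists the bits of $N$ on $O(hD)$ prescribed coordinates, which gives the bound on $d$.

Let $O$ be the best set of size at most $r-\ell$. By submodularity, $F(O)\ge(1-\varepsilon)\mathrm{OPT}$. Assume the events of Lemma A.8. Every score is estimated within $(r^h+1)\eta\le\varepsilon\,\mathrm{OPT}$. By Lemma A.7, it suffices to prove that $\operatorname{score}(O)\ge F(O)-O(\varepsilon)\mathrm{OPT}$.

The same lemma gives

$$F(S_0\cup O)-\operatorname{score}(O)\le\mathbb E[Y_{S_0}-\psi_O]+\sum_{\substack{U\subseteq O\text{ free}\\|U|=h}}\mathbb E[\psi_ON_U].\tag{5}$$

*The first term.* An element $e\notin X_\emptyset$ never beats the greedy choice in step 2. By submodularity, $\mathbb E[Y_{S_0}N_e]$ is at most each of the $\ell$ greedy gains plus $2\eta$. It is therefore at most $\mathrm{OPT}/\ell+2\eta$.

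The stopping rule of step 3(a), with $\psi=Y_{S_0}$ and $U=\emptyset$, now gives $\mathbb E[Y_{S_0}p_e]\le\mathrm{OPT}/\ell+5\eta$. Put $P=\sum_{e\in O\setminus X_\emptyset}p_e$. Since $\ell\ge\varepsilon r/2$,

$$\mathbb E[Y_{S_0}P]\le3\,\mathrm{OPT}/\varepsilon.\tag{6}$$

By Markov's inequality, the first term of (5) is at most $\mathbb E[Y_{S_0}P]/L\le3\varepsilon\,\mathrm{OPT}$.

*The second term.* Let $U\subseteq O$ with $|U|<h$, let $e\notin X_U$, and let $\psi$ be a test. Steps 3(a) and 3(b) give

$$\mathbb E[\psi N_U(N_e-p_e)]=\mathbb E[\psi q_U(N_e-p_e)]+\mathbb E[\psi(N_U-q_U)(N_e-p_e)]\le6\eta.$$

For $U=\emptyset$, the last expectation is zero.

Now take a free set $\{u_1>\dots>u_h\}\subseteq O$. Apply this inequality for $i=h,\dots,1$, with $U=\{u_1,\dots,u_{i-1}\}$, $e=u_i$ and $\psi=\psi_O\prod_{j>i}p_{u_j}$. We obtain

$$\mathbb E[\psi_ON_{u_1}\cdots N_{u_h}]\le\mathbb E[\psi_Op_{u_1}\cdots p_{u_h}]+6h\eta.$$

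Free sets avoid $X_\emptyset$, and $P\le L$ wherever $\psi_O=1$. Hence the second term of (5) is at most

$$\frac{\mathbb E[\psi_OP^h]}{h!}+6h\eta r^h\le\frac{L^h}{h!}\cdot\frac{\mathbb E[Y_{S_0}P]}{L}+6\varepsilon\,\mathrm{OPT}\le9\varepsilon\,\mathrm{OPT}.$$

The last step uses (6) and $L^h/h!\le(eL/h)^h\le1$. Thus $\operatorname{score}(O)\ge F(O)-12\varepsilon\,\mathrm{OPT}$, which completes the proof. □
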